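# Residual Hybrid Filterbanks: A Short Proof of the Energy Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A residual hybrid filterbank convolves fixed filters with Gaussian filters whose mean is a multiple of an impulse. Lostanlen et al. have bounded the relative variance of its energy response from both sides, by means of a fourth-moment expansion with twelve cases. We give a short, self-contained proof of both bounds for all nonzero complex fixed filters. By sign symmetry, the variance of the energy lies between that of a sum of squares and that of the square of a sum. Only the variance of a squared scalar Gaussian then needs to be computed. The proof also settles the equality cases. The original claim that only Dirac impulses reach the lower bound is false in general: we replace it with an exact criterion and recover it for real filters of short support.**

***Index Terms*—autocorrelation, convolutional neural networks, hybrid filterbanks, random initialization, random quadratic forms.**

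## I. Introduction

The energy at the output of a randomly initialized convolutional layer may vary widely between draws, especially when the input is autocorrelated [1]. This matters for hybrid filterbanks, in which each learnable filter follows a fixed one. As a remedy, Lostanlen et al. [2] give a nonzero mean to the first weight of each learnable filter. Their model is as follows.

**Definition I.1.** Let $1\le T\le N$, $\mu\in\mathbb R$, and $\sigma>0$. A *residual hybrid filterbank* has $J$ channels $(\boldsymbol w_j,\boldsymbol\psi_j)$, where the $\boldsymbol\psi_j\in\mathbb C^N$ are fixed and the $\boldsymbol w_j\in\mathbb R^T$ are independent with law $\mathcal N(\mu\boldsymbol\delta,\sigma^2\mathbf I)$, for $\boldsymbol\delta=(1,0,\dots,0)$. A channel $(\boldsymbol w,\boldsymbol\psi)$ has impulse response

$$(\boldsymbol w*\boldsymbol\psi)[n]=\sum_{t=0}^{T-1}\boldsymbol w[t]\,\boldsymbol\psi[n-t],\tag{1}$$

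where $\boldsymbol\psi$ is indexed modulo $N$.

The main result on this model [2, Theorem II.4] bounds the relative variance of the energy $\|\boldsymbol w*\boldsymbol\psi\|_2^2$. Its proof starts from a formula for the variance, obtained by sorting a quadruple sum into twelve cases, and then estimates that formula lag by lag.

The shortest earlier argument that we know is due to Haider et al. [1], who treat $\mu=0$ and real signals. They observe that the variance is extremal for an impulse and for a constant. To compute it, they quote from [3] the identity

$$\mathbb V\big[\boldsymbol z^{\mathsf T}\mathbf M\boldsymbol z\big]=2\operatorname{Tr}\big((\mathbf M\boldsymbol\Sigma)^2\big)+4\,\boldsymbol m^{\mathsf T}\mathbf M\boldsymbol\Sigma\mathbf M\boldsymbol m,\tag{2}$$

valid for $\boldsymbol z\sim\mathcal N(\boldsymbol m,\boldsymbol\Sigma)$ and real symmetric $\mathbf M$. This route can be adapted to the setting of [2], but it leaves the fourth-moment calculation inside the proof of (2).

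In this article, we compare variances before computing any of them. For $\|\boldsymbol\psi\|_2=1$, a parity argument gives

$$\mathbb V\Big[\sum_t\boldsymbol w[t]^2\Big]\;\le\;\mathbb V\big[\|\boldsymbol w*\boldsymbol\psi\|_2^2\big]\;\le\;\mathbb V\Big[\Big(\sum_t\boldsymbol w[t]\Big)^2\Big].\tag{3}$$

The two ends involve only squares of scalar Gaussians, and after normalization they are exactly the bounds of [2]. The proof needs no matrices, Fourier transforms, or sums over lags, and it uses neither (2) nor any result of [1] or [2].

The underlying fact, that products of distinct pairs of independent centered variables are uncorrelated, is classical. It serves in the analysis of Hutchinson's trace estimator [4], [5]. Our contribution is to apply it with one noncentered weight, so as to obtain (3) and its equality cases in a single step.

Section II states the theorem and corrects its original equality clause. Section III covers the other theorem of [2], on feature diversity. Section IV gives examples, Section V concludes, and Section VI holds all proofs.

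## II. Variance of the energy response

**Definition II.1.** The circular *autocorrelation* of a nonzero $\boldsymbol\psi\in\mathbb C^N$ and its normalized real part are

$$\mathbf R_{\boldsymbol\psi}[\tau]=\sum_{n=0}^{N-1}\overline{\boldsymbol\psi[n]}\,\boldsymbol\psi[n+\tau],\qquad\rho[\tau]=\frac{\operatorname{Re}\mathbf R_{\boldsymbol\psi}[\tau]}{\|\boldsymbol\psi\|_2^2}.\tag{4}$$

**Theorem II.2.** *For every channel $(\boldsymbol w,\boldsymbol\psi)$ of a residual hybrid filterbank with $\boldsymbol\psi\ne0$:*

$$\frac2T\left(1-\frac{\mu^4}{(\mu^2+\sigma^2T)^2}\right)\le\frac{\mathbb V\big[\|\boldsymbol w*\boldsymbol\psi\|_2^2\big]}{\mathbb E\big[\|\boldsymbol w*\boldsymbol\psi\|_2^2\big]^2}\le2\left(1-\frac{\mu^4}{(\mu^2+\sigma^2T)^2}\right).\tag{5}$$

*Equality holds on the left if and only if $\rho[\tau]=0$ for all $0<\tau<T$. It holds on the right if and only if $|\rho[\tau]|=1$ for all $0<\tau<T$.*

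*Note.* The inequalities (5) are those of [2, Theorem II.4], under the same hypotheses. That theorem also asserts that equality on the left characterizes *Dirac impulses*, i.e., filters with exactly one nonzero sample. We do not prove this clause as printed, because its "only if" direction is false. The next proposition gives counterexamples and a setting in which the clause holds.

**Proposition II.3.** In the setting of Theorem II.2:

(i) Every Dirac impulse reaches the lower bound.

(ii) For all $N\ge2$ and $T\le N$, some filter with $N$ nonzero samples reaches it too. This filter can be chosen real if $N\ge3$.

(iii) Let $\boldsymbol\psi$ be real and supported within $L$ consecutive samples, where $L\le T$ and $2L-1\le N$. If $\boldsymbol\psi$ reaches the lower bound, then it is a Dirac impulse.

*Note.* The argument in [2] assumes that a filter with several nonzero samples has a nonconstant Fourier modulus. All-pass filters, long studied as perfect sequences [6], show otherwise.

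The next formula is not needed for Theorem II.2. We include it because it follows from the same lemma, even for non-Gaussian weights.

**Proposition II.4.** Let $\boldsymbol\psi\neq0$ and $\boldsymbol w=\mu\boldsymbol\delta+\sigma\boldsymbol g$, where the $T$ entries of $\boldsymbol g$ are real, i.i.d., and symmetric, with variance one and finite fourth moment $\kappa$. Then

$$\frac{\mathbb V\big[\|\boldsymbol w*\boldsymbol\psi\|_2^2\big]}{\|\boldsymbol\psi\|_2^4}=4\mu^2\sigma^2+(\kappa-1)\sigma^4T+4\sigma^2\sum_{\tau=1}^{T-1}\big(\mu^2+(T-\tau)\sigma^2\big)\rho[\tau]^2.\tag{6}$$

*Note.* This is an instance of the classical variance formula for quadratic forms in independent variables [7, Chapter 1]. For Gaussian weights ($\kappa=3$) and real filters, it agrees with [2, Proposition II.3]. For complex filters, the modulus of the autocorrelation in that proposition should be replaced by its real part: see Section IV.

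## III. Feature diversity

**Definition III.1.** The squared *bivector magnitude* of $\boldsymbol y,\boldsymbol y'\in\mathbb C^N$ is $|\boldsymbol y\wedge\boldsymbol y'|^2=\|\boldsymbol y\|_2^2\|\boldsymbol y'\|_2^2-|\langle\boldsymbol y|\boldsymbol y'\rangle|^2$.

**Theorem III.2** ([2, Theorem III.5])**.** *For distinct channels $(\boldsymbol w,\boldsymbol\psi)$ and $(\boldsymbol w',\boldsymbol\psi')$ of a residual hybrid filterbank, with $\boldsymbol\psi,\boldsymbol\psi'\neq0$:*

$$\lim_{\mu/\sigma\to+\infty}\frac{\mathbb E\big[|(\boldsymbol w*\boldsymbol\psi)\wedge(\boldsymbol w'*\boldsymbol\psi')|^2\big]}{\mathbb E\big[\|\boldsymbol w*\boldsymbol\psi\|_2^2\,\|\boldsymbol w'*\boldsymbol\psi'\|_2^2\big]}=1-\frac{|\langle\boldsymbol\psi|\boldsymbol\psi'\rangle|^2}{\|\boldsymbol\psi\|_2^2\|\boldsymbol\psi'\|_2^2}.\tag{7}$$

*Note.* The original proof relies on a second moment expansion, with six cases. Homogeneity and continuity suffice.

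## IV. Numerical examples

Take $N=4$ and $T=2$, and write $\boldsymbol w=(x,y)$. For a filter of unit norm, the energy is $x^2+y^2+2\rho[1]xy$. By (6), its variance is $(1+\rho[1]^2)\,v$, where $v=4\sigma^2(\mu^2+\sigma^2)$. The two bounds of Theorem II.2 correspond to variances $v$ and $2v$. All values below are exact.

| $\boldsymbol\psi$ | $\mathbf R_{\boldsymbol\psi}[1]$ | Energy | Variance |
|---|---|---|---|
| $(1,0,0,0)$ | $0$ | $x^2+y^2$ | $v$ |
| $\frac12(1,1,1,-1)$ | $0$ | $x^2+y^2$ | $v$ |
| $\frac12(1,\mathrm i,-1,-\mathrm i)$ | $\mathrm i$ | $x^2+y^2$ | $v$ |
| $\frac1{\sqrt2}(1,1,0,0)$ | $1/2$ | $x^2+xy+y^2$ | $5v/4$ |
| $\frac12(1,1,1,1)$ | $1$ | $(x+y)^2$ | $2v$ |

In the second row, $\boldsymbol w*\boldsymbol\psi=\frac12(x-y,\,x+y,\,x+y,\,y-x)$. This filter yields the same energy as an impulse for every draw of the weights, which refutes the original equality clause directly. The third row shows why real parts are needed: the variance is $v$, whereas the formula of [2, Proposition II.3] gives $2v$.

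## V. Conclusion

The energy bounds for residual hybrid filterbanks follow from the fact that the cross terms of the energy are uncorrelated with each other and with the sum of squared weights. Removing all cross terms gives the lower bound, and giving them all full weight yields the upper bound. The argument relies on at most one weight having a nonzero mean, so it describes the filterbank at initialization and makes no claim about training.

## VI. Lemma and Proofs

Indices $s,t,u$ range over $\{0,\dots,T-1\}$. A *cross term* is a product $\boldsymbol w[s]\boldsymbol w[t]$ with $s<t$.

**Lemma VI.1.** *Given $\boldsymbol w\sim\mathcal N(\mu\boldsymbol\delta,\sigma^2\mathbf I)$ and real numbers $a_{st}$, let*

$$X_a=\|\boldsymbol w\|_2^2+2\sum_{s<t}a_{st}\,\boldsymbol w[s]\boldsymbol w[t].$$

*Then $\mathbb E[X_a]=\mu^2+\sigma^2T$ and*

$$\mathbb V[X_a]=\mathbb V\big[\|\boldsymbol w\|_2^2\big]+4\sum_{s<t}a_{st}^2\,\mathbb E\big[\boldsymbol w[s]^2\boldsymbol w[t]^2\big].\tag{8}$$

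*Proof.* For $t\ne0$, changing the sign of $\boldsymbol w[t]$ preserves the law of $\boldsymbol w$. Hence any monomial of odd degree in such a weight has mean zero. This applies to $\boldsymbol w[s]\boldsymbol w[t]$ and to $\boldsymbol w[s]\boldsymbol w[t]\boldsymbol w[u]^2$ for $s<t$. It also applies to the product of two distinct cross terms, because at least two indices occur exactly once in it, and one of these is nonzero.

Thus the cross terms are centered, and the summands of $X_a$ are pairwise uncorrelated. Their variances add up to (8), and $\mathbb E[X_a]=\mathbb E\big[\|\boldsymbol w\|_2^2\big]=\mu^2+\sigma^2T$. ∎

*Proof of Theorem II.2.* By homogeneity, assume $\|\boldsymbol\psi\|_2=1$. Expanding the squared norm of (1) gives $\|\boldsymbol w*\boldsymbol\psi\|_2^2=X_a$ with $a_{st}=\rho[t-s]$. By the Cauchy–Schwarz inequality, $0\le a_{st}^2\le1$.

Since $\sigma>0$, the right-hand side of (8) is strictly increasing in each $a_{st}^2$. Comparing with $a\equiv0$ and $a\equiv1$ therefore proves (3), with equality exactly under the conditions stated in the theorem.

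It remains to evaluate the ends of (3). For $g\sim\mathcal N(0,1)$, the variables $g$ and $g^2$ are uncorrelated, with variances $1$ and $2$. Hence, for real $m$ and $b$,

$$\mathbb V\big[(m+bg)^2\big]=4m^2b^2+2b^4.\tag{9}$$

Summing (9) over the independent weights, the left end of (3) equals $v=4\mu^2\sigma^2+2\sigma^4T$. Applying (9) to $\sum_t\boldsymbol w[t]\sim\mathcal N(\mu,\sigma^2T)$, the right end equals

$$4\mu^2\sigma^2T+2\sigma^4T^2=Tv=2\big((\mu^2+\sigma^2T)^2-\mu^4\big).$$

Dividing (3) by $\mathbb E[X_a]^2=(\mu^2+\sigma^2T)^2$ gives (5). ∎

The main theorem is now proved. The remaining proofs concern the complementary statements.

*Proof of Proposition II.3.* We use the equality criterion of Theorem II.2.

(i) The autocorrelation of a Dirac impulse vanishes for $0<\tau<N$.

(ii) Let $\boldsymbol\psi=(1+c,c,\dots,c)\in\mathbb C^N$. For $0<\tau<N$,

$$\mathbf R_{\boldsymbol\psi}[\tau]=2\operatorname{Re}c+N|c|^2.$$

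This vanishes for $c=(\mathrm i-1)/N$ and for $c=-2/N$. The first choice makes all samples nonzero. The second is real, and makes all samples nonzero when $N\ge3$.

(iii) Shifting $\boldsymbol\psi$ preserves $\rho$, and decreasing $L$ preserves both inequalities on $L$. We may thus assume that $\boldsymbol\psi$ is supported in $\{0,\dots,L-1\}$, with $\boldsymbol\psi[0]\boldsymbol\psi[L-1]\ne0$. Since $2L-2<N$, no index from the support wraps around at lag $L-1$. Hence $\mathbf R_{\boldsymbol\psi}[L-1]=\boldsymbol\psi[0]\boldsymbol\psi[L-1]$, which is real and nonzero. As $L-1<T$, the criterion forces $L=1$. ∎

*Proof of Proposition II.4.* The proof of (8) uses only sign symmetry and finite fourth moments, so it applies here. We take $a_{st}=\rho[t-s]$, so that $X_a=\|\boldsymbol w*\boldsymbol\psi\|_2^2/\|\boldsymbol\psi\|_2^2$. In (9), the variance of $g^2$ becomes $\kappa-1$, whence

$$\mathbb V\big[\|\boldsymbol w\|_2^2\big]=4\mu^2\sigma^2+(\kappa-1)\sigma^4T.$$

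For $s<t$, independence shows that $\mathbb E\big[\boldsymbol w[s]^2\boldsymbol w[t]^2\big]$ equals $\mu^2\sigma^2+\sigma^4$ if $s=0$, and $\sigma^4$ otherwise. There are $T-\tau$ pairs with $t-s=\tau$, of which exactly one has $s=0$. Substituting into (8) gives (6). ∎

*Proof of Theorem III.2.* Dividing $\boldsymbol w$ and $\boldsymbol w'$ by $\mu$ leaves the ratio in (7) unchanged. We may therefore take $\boldsymbol w=\boldsymbol\delta+\varepsilon\boldsymbol g$ and $\boldsymbol w'=\boldsymbol\delta+\varepsilon\boldsymbol g'$, where $\varepsilon=\sigma/\mu$ and $\boldsymbol g,\boldsymbol g'$ are independent standard Gaussian vectors. The numerator and denominator are then polynomials in $\varepsilon$. Their values at zero are $|\boldsymbol\psi\wedge\boldsymbol\psi'|^2$ and $\|\boldsymbol\psi\|_2^2\|\boldsymbol\psi'\|_2^2>0$, respectively. Letting $\varepsilon\to0$ gives (7). ∎
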